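# OPTIMAL CONDITIONS FOR $\phi$-DIVERGENCE CONSISTENCY OF BARRON DENSITY ESTIMATES UNDER LIMITED INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

Abstract: Hobza showed that the Barron estimator based on $n$ independent observations is consistent in every reduced $\phi$-divergence with $\phi$ regular near 1. He assumed that all $m$ cells have probability at least of order $m^{-\beta}$ and that $m^{1+\beta}/n\to0$. We determine how far the independence and the condition on $m$ can be relaxed together. For $k$-wise independent observations, with $r=\lfloor k/2\rfloor$ and $m^\beta/n\to0$, the exact condition is $m^{\beta+1/r}/n=o(1)$. Hobza's condition is therefore necessary and sufficient for pairwise independent data. A modified estimator allows $O(1)$ in place of $o(1)$, and no estimator is uniformly consistent in all these divergences beyond that.

We also find the order of the minimax expected error, truncated at 1, for $\phi$ of regular polynomial growth and cell probabilities bounded below by a given number between $1/n$ and $1/(16m)$. For pairwise independent data, unrestricted cell probabilities and $n\ge16m$, the order is $(m/n)\ln(n/m)$ in information divergence and $\sqrt{m/n}$ in $\chi^2$-divergence. Four-wise independence restores $m/n$ in both cases.

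Keywords: Barron density estimate, Reduced $\phi$-divergence, $k$-wise independence, Minimax lower bound, Consistency.

## 1. NOTATION AND BASIC CONCEPTS

Fix a distribution $Q$ on the real line with density $g$, and a partition into $m\ge2$ intervals $A_j$ with $Q(A_j)=1/m$. The observations $Y_1,\dots,Y_n$ have a common unknown distribution $P\ll Q$ with density $f$. We write $p_j=P(A_j)$, and $X_j$ for the number of observations in $A_j$. The quantized density and the *Barron estimator* (Barron, 1988) are given on $A_j$ by

$$g_n=m\,p_j\,g,\qquad \widetilde g_n=m\,\widehat b_j\,g,\qquad\text{where}\quad \widehat b_j=\frac{X_j+1}{n+m}.$$

By an *estimator* we mean any probability vector $\widehat{\boldsymbol p}$ computed from the sample. Besides $\widehat{\boldsymbol b}$, we use the *histogram with floor* $w$,

$$\widehat p_j=\frac{\max(X_j/n,w)}{\sum_i\max(X_i/n,w)}.$$

The *reduced $\phi$-divergence error* of an estimator is

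$$D_\phi(\widehat{\boldsymbol p},\boldsymbol p)=\sum_{j=1}^m p_j\,\phi(\widehat p_j/p_j),$$

where terms with $p_j=0$ are defined as limits. For $\alpha>0$, the functions

$$\phi_\alpha(t)=\frac{t^{1-\alpha}-1+(\alpha-1)(t-1)}{\alpha(\alpha-1)}\quad(\alpha\neq1),\qquad \phi_1(t)=t-1-\ln t$$

generate the power divergences. The order $\alpha=1$ gives the information divergence $I(\boldsymbol p,\widehat{\boldsymbol p})=\sum p_j\ln(p_j/\widehat p_j)$. The order $\alpha=2$ gives one half of $\chi^2(\boldsymbol p,\widehat{\boldsymbol p})=\sum(p_j-\widehat p_j)^2/\widehat p_j$. For densities, sums are replaced by integrals.

A sample is *$k$-wise independent* if any $k$ or fewer of its members are independent. Throughout, $k\ge2$ is fixed and

$$r=\lfloor k/2\rfloor .$$

The counts of such a sample have multinomial moments up to order $k$. A counterexample in this model therefore also limits every argument that uses only those moments.

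Let $\mathcal M_k(n,m,\pi)$ be the set of joint laws $\mathbb P$ of $k$-wise independent samples with $\min_jp_j\ge\pi$. Given sequences $m_n$ and $\pi_n$, an estimator is *uniformly consistent in $D_\phi$* if

$$\sup_{\mathbb P\in\mathcal M_k(n,m_n,\pi_n)}\mathbb P\big(D_\phi(\widehat{\boldsymbol p},\boldsymbol p)>\varepsilon\big)\to0\qquad\text{for every }\varepsilon>0 .$$

Its *maximal risk* is the supremum of $E\,D_\phi(\widehat{\boldsymbol p},\boldsymbol p)$ over the same set. The *minimax risk* is the infimum of the maximal risk over all estimators.

Positive constants $c,C$, and those implicit in $\asymp$, may depend on $k$, $\phi$ and other fixed parameters, but never on $n$, $m$ or $\pi$.

## 2. KNOWN RELATED RESULTS

For independent observations, Barron, *et al.* (1992) obtained $E\,I(f,\widetilde g_n)\to0$ whenever $I(f,g)<\infty$, $m_n\to\infty$ and $m_n/n\to0$. Györfi, *et al.* (1998) treated the expected $\chi^2$-divergence, and Berlinet, *et al.* (1998) treated more general $\phi$-divergences.

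Our starting point is (Hobza, n.d.). There the counts are multinomial, $m_n\to\infty$, and for some $\beta\ge1$

$$\liminf_{n\to\infty}m_n^\beta\min_jp_j>0,\qquad m_n^{1+\beta}/n\to0. \tag{1}$$

The conclusion is that $D_\phi(\widehat{\boldsymbol b},\boldsymbol p)\to0$ in probability for every $\phi$ satisfying the F-assumptions below. The expectation also tends to zero if $\phi(t)+\phi(1/t)$ grows at most polynomially.

For independent samples with $n\ge m$, the minimax risks in information divergence and $\chi^2$-divergence have order $m/n$; see Kamath, *et al.* (2015). Mourtada (2025) showed that stronger smoothing than the add-one rule is useful at high confidence levels. Our floor serves a similar purpose, as it guards against rare empty cells.

Limited independence has been studied extensively in the theory of hashing. Moment bounds such as Lemma 1 below are standard (Schmidt, *et al.*, 1995), and Knudsen and Stöckel (2015) gave lower bounds for the largest cell count. The maximal probability that $k$-wise independent bits all equal 1 was estimated by Benjamini, *et al.* (2012) and Peled, *et al.* (2011). Lemma 2 is a fixed-$k$ form of their estimates, proved here for completeness. Our contribution consists of the lower bounds for arbitrary estimators and the matching consistency conditions and rates.

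## 3. NEW RESULTS

We use two sets of conditions on $\phi$. The first is Hobza's. The second is needed only for expected errors.

***F*-assumptions:** $\phi$ is a finite convex function on $(0,\infty)$ with $\phi(0)=\phi(0+)$. Near 1 it has a Lipschitz second derivative, and $\phi(1)=\phi'(1)=0<\phi''(1)$.

***G*-assumptions:** For $2\le s\le t$,

$$\phi(2t)\le C\phi(t),\qquad \phi\Big(\frac1{2t}\Big)\le C\phi\Big(\frac1t\Big),\qquad \frac{\phi(s)}{s^k}\le C\Big(1+\frac{\phi(t)}{t^k}\Big).$$

All $\phi_\alpha$ satisfy both sets, as do $t\ln t-t+1$ and $t^a+t^{-a}-2$ for $a\ge1$. We put $\phi_-(t)=\phi(\min(t,1))$ and $\phi_+(t)=\phi(\max(t,1))$.

*3.1 Consistency in all reduced $\phi$-divergences*

**Theorem 1** *Let $m_n\to\infty$, $\pi_n\le1/(16m_n)$ and $n\pi_n\to\infty$. Put $\Delta_n=m_n/(n\pi_n)^r$.*

*(a) The Barron estimator is uniformly consistent in $D_\phi$ for every $\phi$ satisfying the F-assumptions if and only if $\Delta_n\to0$.*

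*(b) If $\Delta_n$ is bounded, the histogram with floor $\pi_n$ is uniformly consistent for every such $\phi$.*

*(c) If $\Delta_n$ is unbounded, there is one such $\phi$ for which every estimator satisfies*

$$\limsup_{n\to\infty}\ \sup_{\mathbb P\in\mathcal M_k(n,m_n,\pi_n)}\mathbb P\big(D_\phi(\widehat{\boldsymbol p},\boldsymbol p)\ge1\big)=1 .$$

For $\pi_n=\kappa m_n^{-\beta}$ we have $\Delta_n\asymp(m_n^{\beta+1/r}/n)^r$. Thus Hobza's consistency theorem needs only pairwise independence, and for $k=2,3$ his condition on $m_n$ is exact. For fully independent data it is not exact: taking $k$ large shows that $m_n^{\beta+\varepsilon}/n\to0$ suffices for any $\varepsilon>0$.

The failure of the Barron estimator occurs already for one fixed distribution and one infinite sequence of observations.

**Theorem 2** *For every $\beta\ge1$ there is a distribution $P\ll Q$ with the following property. Suppose that $m_n\to\infty$, $m_n^\beta/n\to0$ and $m_n^{\beta+1/r}/n\not\to0$. Then the first condition in (1) holds, and there are a $k$-wise independent sequence $Y_1,Y_2,\dots$ with marginal $P$ and a $\phi$ satisfying the F-assumptions such that $D_\phi(\widehat{\boldsymbol b},\boldsymbol p)$ does not tend to zero in probability.*

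*3.2 Expected reduced $\phi$-divergences*

Define

$$U=\frac{m\,\pi^{k+1}\phi(1/\pi)}{(n\pi)^r},\qquad V(w)=\sup_{\pi\le x\le1}\frac{\min(1,mx)}{(nx)^r}\,\phi_-\Big(\frac wx\Big),$$

$$W=\min_{\pi\le w\le1/m}\Big\{m\pi\,\phi\Big(\frac w\pi\Big)+V(w)\Big\}.$$

The term $U$ is the cost of light cells that occasionally collect a large part of the sample. The term $V(w)$ is the cost of heavier cells that occasionally look empty and are then given probability $w$.

**Theorem 3** *Let $\phi$ satisfy the F- and G-assumptions, and let $1/n\le\pi\le1/(16m)$. On $\mathcal M_k(n,m,\pi)$, the minimax risk $R^*$ and the maximal risk $R^B$ of the Barron estimator satisfy*

$$\min(1,R^*)\asymp\min\Big(1,\ \frac mn+U+W\Big),\qquad \min(1,R^B)\asymp\min\Big(1,\ \frac mn+U+V(1/n)\Big).$$

*The first order is attained by the histogram whose floor is the minimizer in $W$.*

The first corollary shows how much of Hobza's polynomial growth condition survives for a given $k$.

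**Corollary 1** *Let $\phi$ satisfy the F-assumptions, with $\phi(t)\asymp t^a$ and $\phi(1/t)\asymp t^d$ for $t\ge2$, where $a\ge1$ and $d>0$. Let $\pi_n=\kappa m_n^{-\beta}$ with $\beta\ge1$ and $0<\kappa\le1/16$. Then $R^*\to0$ for all sequences $m_n\to\infty$ with $m_n^{1+\beta}/n\to0$ if and only if*

$$a\le k+1+\frac{r-1}{\beta}\qquad\textit{and}\qquad d\Big(\beta-\frac{\beta-1}{a}\Big)\le(1+\beta)\,r. \tag{2}$$

*The same statement holds for $R^B$ with the second inequality replaced by $d<r$.*

For pairwise independent data, cubic growth at infinity is therefore the limit for all estimators, whatever $\beta$ is.

For the functions $\phi_\alpha$, no lower bound on the cell probabilities is needed.

**Corollary 2** *Let $n\ge16m$ and $\alpha>0$. The minimax risk for $\phi_\alpha$ on $\mathcal M_k(n,m,0)$, truncated at 1, has the following order.*

| Range of $\alpha$ | Order |
|---|---|
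| $\alpha\le r$, except $\alpha=r=1$ | $m/n$ |
| $\alpha=r=1$ | $(m/n)\ln(n/m)$ |
| $r<\alpha\le r+1$ | $(m/n)^{r/\alpha}$ |
| $\alpha>r+1$ | $\min\{1,(m^{\alpha-1}/n^r)^{1/\alpha}\}$ |

*The Barron estimator attains this order when $\alpha\le r$.*

*3.3 Non-reduced errors*

Quantization cannot increase a $\phi$-divergence, so our lower bounds apply also to the non-reduced errors of density estimates. For the two classical divergences we obtain the exact degree of independence that the Barron estimator needs.

**Corollary 3** *(a) For pairwise independent observations, $E\,I(f,\widetilde g_n)\to0$ whenever $I(f,g)<\infty$, $m_n\to\infty$ and $m_n/n\to0$.*

*(b) For 4-wise independent observations and $n\ge16m$, we have $E\,\chi^2(f,\widetilde g_n)\le C\,(\chi^2(f,g_n)+m/n)$.*

*(c) Whenever $4\le m\le n$, there is a 3-wise independent sample from $f=g$ with $E\,\chi^2(f,\widetilde g_n)\ge c$.*

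## 4. PROOFS

The idea of the lower bounds is to generate each cell by its own string of bits. With small probability, the string of one cell behaves exactly like a string with a very different parameter. The resulting sample then has the law of another admissible sample, so no estimator can recognize the event.

We first record some properties of $\phi$. Under the F-assumptions, $\phi$ is monotone on each side of 1, $\phi(t)\asymp(t-1)^2$ on compact subsets of $(0,\infty)$, and $\phi(t)\ge c(\sqrt t-1)^2$ everywhere. If the G-assumptions also hold, then for $s$ in a fixed compact subset of $(0,\infty)$ and all $t>0$,

$$\phi(st)\le C\big[\phi(t)+(s-1)^2\big],\qquad \phi_-(st)\le C\big[\phi_-(t)+1\big]. \tag{3}$$

This follows from the quadratic comparison for moderate $t$, and from the two doubling inequalities for large and small $t$. We also use

$$\min(1,mx)\,(nx)^{-r}\le m/n\qquad\text{for }x\ge1/n. \tag{4}$$

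*4.1 Strings of bits*

An *$x$-string* is a sequence of $n$ bits that are $k$-wise independent, each equal to 1 with probability $x$. We call it *free* if its bits are fully independent.

**Lemma 1** *Let $X$ be the sum of an $x$-string with $nx\ge1$, and put $T=X/(nx)$. Then*

$$E(T-1)^2\le\frac1{nx},\qquad \Pr\big(|T-1|>\tfrac12\big)\le\frac{C}{(nx)^r},\qquad E\big[T^k1_{\{T>2\}}\big]\le\frac{C}{(nx)^r}.$$

*Proof.* Polynomials in $X$ of degree at most $k$ have the same expectation as in the binomial case. In that case $E(T-1)^{2s}\le C_s(nx)^{-s}$ for every positive integer $s$, by Rosenthal's inequality. The binomial variance and Markov's inequality give the first two claims.

For the third, $T^k1_{\{T>2\}}\le4^rT^{k-2r}(T-1)^{2r}$. The right side has degree $k$, and its binomial expectation is at most $C(nx)^{-r}$ by the Cauchy–Schwarz inequality. ∎

**Lemma 2** *For $1/n\le x\le1/2$ there are $x$-strings $Z$ and $Z'$ such that*

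$$\Pr(Z\text{ is all zeros})\ge c\,(nx)^{-r},\qquad \Pr(Z'\text{ is all ones})\ge c\,x^k(nx)^{-r}.$$

*Proof.* For $n$ below a constant depending on $k$, free strings suffice. Let $n$ be large.

In an exchangeable string with sum $X$, any $s$ given bits all equal 1 with probability $E\binom Xs/\binom ns$. Such a string is therefore an $x$-string if $X$ has the first $k$ moments of the binomial law $\nu$ with parameters $n,x$. It remains to construct suitable laws for $X$.

Put $\lambda=nx$ and $h=\lceil\sqrt\lambda\rceil$. Consider the disjoint sets

$$N_u=\{\lceil\lambda\rceil+u+ih:\ 0\le i\le2r\},\qquad u=0,\dots,h-1.$$

They lie in $[\lambda,\lambda+C\sqrt\lambda]\subset[1,3n/4]$. At each of their points $s$, Stirling's formula and the inequality $I\le\chi^2$ give

$$\nu(s)\ge\frac{c}{\sqrt s}\exp\Big(-\frac{(s-\lambda)^2}{\lambda(1-x)}\Big)\ge\frac ch. \tag{5}$$

For a finite set $S$, let $\sigma_S$ be the signed measure with mass $\prod_{s'\in S\setminus\{s\}}(s-s')^{-1}$ at each $s\in S$. It represents a divided difference, so it annihilates all polynomials of degree at most $|S|-2$.

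Take $S_u=N_u\cup\{0,n\}$. Then $\sigma_{S_u}$ annihilates all degrees up to $2r+1\ge k$. Its masses at $0$ and $n$ are positive, and are at least $c/(n\lambda^{2r+1})$ and $n^{-2r-2}$ respectively. Its other masses have absolute value at most $4/(n\lambda^{r+1})$. By (5), for a small constant $\varepsilon>0$,

$$\nu+\varepsilon\,\frac{n\lambda^{r+1}}h\sum_u\sigma_{S_u}$$

is a probability law with the required moments. It has mass at least $c\lambda^{-r}$ at $0$ and at least $c\,x^{2r+1}\lambda^{-r}$ at $n$. This gives $Z$ for every $k$, and $Z'$ for odd $k$.

For $k=2r$, take instead $S_u=N_u\cup\{n\}$. The mass of $\sigma_{S_u}$ at $n$ is at least $n^{-2r-1}$, and its other masses have absolute value at most $4/(n\lambda^r)$. Hence $\nu+\varepsilon n\lambda^rh^{-1}\sum_u\sigma_{S_u}$ is a probability law with the required moments and with mass at least $c\,x^{2r}\lambda^{-r}$ at $n$. ∎

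*4.2 Samples built from strings*

Let $B^1,\dots,B^{m-1}$ be mutually independent, where $B^i$ is an $x_i$-string. Assign the $l$-th observation to the first cell $i$ with $B^i_l=1$, and to cell $m$ if there is no such $i$. Then place the observations within their cells independently, according to $Q(\cdot\,|A_i)$.

Any $k$ columns of the array $(B^i_l)$ are independent, so the sample is $k$-wise independent. For $i<m$ we have $p_i=x_i\prod_{i'<i}(1-x_{i'})$. If all $x_i\ge2\pi$ and $\sum x_i\le1/2$, then

$$x_i/2\le p_i\le x_i\quad(i<m),\qquad p_m\ge1/2,$$

and the law of the sample belongs to $\mathcal M_k(n,m,\pi)$.

The following special case is used twice. Let $1/n\le\pi\le1/(16m)$ and $\pi\le x\le1/4$, and let $H\subset\{1,\dots,m-1\}$ satisfy $|H|x\le1/4$. Take free $2\pi$-strings $J^i$ for all $i<m$. For $i\in H$, let $Z^i$ be a copy of the $x$-string $Z$ of Lemma 2, and for $i\notin H$ put $Z^i=0$. All these strings are independent. Let $B^i$ be the bitwise maximum of $J^i$ and $Z^i$.

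The resulting law $\mathbb P_H$ belongs to $\mathcal M_k(n,m,\pi)$, and

$$\pi\le p_i\le2\pi\quad(i\notin H,\ i<m),\qquad p_i\ge x/2\quad(i\in H). \tag{6}$$

Conditioning on $Z^i=0$ gives the inequality between measures

$$\mathbb P_H\ge\delta\,\mathbb P_{H\setminus\{i\}}\quad(i\in H),\qquad\text{where }\ \delta=\Pr(Z=0)\ge c\,(nx)^{-r}. \tag{7}$$

*4.3 Proofs of Theorems 1 and 2*

For any sequence $s_n\to\infty$, consider

$$\phi(t)=(t-1)^2+\sum_{n:\,s_n\ge4}\frac1{\pi_n}\Big[(2t/s_n-1)_++(2-s_nt)_+\Big].$$

The sum is locally finite on $(0,\infty)$ and vanishes on $[1/2,2]$. Hence $\phi$ satisfies the F-assumptions, and

$$\pi_n\min\{\phi(s_n),\phi(1/s_n)\}\ge1\qquad\text{for large }n. \tag{8}$$

We now mostly omit the index $n$, and write $T_j=X_j/(np_j)$.

*Proof of Theorem 1(a).* Pairwise independence gives $E\|\boldsymbol X/n-\boldsymbol p\|_1\le\sqrt{m/n}\to0$. Also $\|\widehat{\boldsymbol b}-\boldsymbol X/n\|_1\le2m/n$.

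By Lemma 1, outside an event of probability at most $C\Delta_n$, all $T_j$ lie in $[1/2,3/2]$. Then all ratios $\widehat b_j/p_j$ lie in $[1/4,3]$, and so $D_\phi(\widehat{\boldsymbol b},\boldsymbol p)\le C\|\widehat{\boldsymbol b}-\boldsymbol p\|_1$. This proves sufficiency.

For necessity, let every $B^i$ be a copy of the $2\pi$-string $Z$. With probability at least $1-e^{-c\Delta_n}$, one of these strings vanishes. Its cell is then empty, and $D_\phi(\widehat{\boldsymbol b},\boldsymbol p)\ge\pi\phi(1/(n\pi))$. Apply (8) with $s_n=n\pi_n$. ∎

*Proof of Theorem 1(b).* Put $v_j=\max(X_j/n,\pi)$. Then $|v_j-p_j|\le|X_j/n-p_j|$ and $1\le\sum v_j\le2$. Consequently $E\|\widehat{\boldsymbol p}-\boldsymbol p\|_1\le2\sqrt{m/n}$.

Fix $K\ge2$. The inequality $v_j>Kp_j$ requires $T_j>K$. The inequality $v_j<p_j/K$ requires both $p_j>K\pi$ and $T_j<1/2$. By Lemma 1, the probability that either occurs for some $j$ is at most $C\Delta_nK^{-r}$. Otherwise all ratios $\widehat p_j/p_j$ lie in $[1/(2K),K]$, and $D_\phi\le C_K\|\widehat{\boldsymbol p}-\boldsymbol p\|_1$. Let $n\to\infty$ and then $K\to\infty$. ∎

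*Proof of Theorem 1(c).* Pass to a subsequence with $\Delta_n\to\infty$, and put

$$t=\Delta_n^{1/(r+2)},\qquad x=t\pi,\qquad L=\lfloor m/t\rfloor .$$

For large $n$ we have $4\le t\le m$ and $Lx\le1/16$. Thus $\mathbb P_H$ is defined for all $H\subset\{1,\dots,L\}$. Moreover,

$$L\delta\ge c\,\Delta_n\,t^{-r-1}=c\,t\to\infty .$$

Choose $H$ at random, omitting each $i\le L$ independently with probability $\rho=\delta/(1+\delta)$. The events $\{i\notin H\}$ and $\{i\in H,\ Z^i=0\}$ both have probability $\rho$. Let $N$ be the number of indices $i\le L$ with $Z^i=0$; it is binomial with parameters $L$ and $2\rho$. Given all strings and the sample, the memberships in $H$ of these $N$ indices are independent fair coin tosses. Hence the guess $\widehat H=\{i\le L:\widehat p_i>\sqrt t\,\pi\}$ satisfies

$$\Pr(\widehat H=H)\le E\,2^{-N}=(1-\rho)^L\to0 .$$

In particular, $\mathbb P_H(\widehat H=H)\le(1-\rho)^L$ for some fixed $H$.

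If $\widehat H\ne H$, then by (6) some ratio $\widehat p_i/p_i$ is at least $\sqrt t/2$ or at most $2/\sqrt t$. Apply (8) along the subsequence, with $s_n=\sqrt t/2$. The resulting $\phi$ does not depend on the estimator. ∎

*Proof of Theorem 2.* By the quantile transformation, we may take $Q$ uniform on $[0,1]$. We first find $P$ such that, for all large $m$, every cell has probability at least $cm^{-\beta}$ and at least half of the cells have probability at most $Cm^{-\beta}$.

For $\beta=1$ take $P=Q$. For $\beta>1$ put

$$G_i=\bigcup_{0\le j<2^i}\big[j2^{-i},\ j2^{-i}+2^{-\beta i}\big].$$

Choose $i_0$ with $\sum_{i\ge i_0}2^{-(\beta-1)i}\le1/4$, and let $f$ be proportional to $\sum_{i\ge i_0}1_{G_i}$. Define $l$ by $2m\le2^l<4m$. Every cell contains a dyadic interval of length $2^{-l}$, so its probability is at least $cm^{-\beta}$. At most $m/4+2^{l-4}\le m/2$ cells meet some $G_i$ with $i_0\le i\le l-6$. Each of the other cells has probability at most

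$$C\sum_{i>l-6}(2^i/m+2)\,2^{-\beta i}\le Cm^{-\beta}.$$

Renumber the cells so that $\lfloor m/4\rfloor$ of these light cells come first. Use the construction of Section 4.2 with $x_i=p_i/(p_i+\dots+p_m)$, and place the observations according to $P(\cdot\,|A_i)$. The marginal distribution is then $P$. For $i\le m/4$ and large $n$ we have $x_i\asymp m^{-\beta}$, and we take $B^i$ to be the $x_i$-string $Z$. The remaining strings are free. Along a subsequence on which $m_n^{\beta+1/r}/n$ is bounded away from zero, one of the first $\lfloor m/4\rfloor$ cells is empty with probability bounded away from zero.

Choose $n_1<n_2<\cdots$ in this subsequence with $n_{s-1}/m_{n_s}\to0$, and put $n_0=0$. Construct independent samples of these sizes as above. Take the observations numbered $n_{s-1}+1,\dots,n_s$ from the $s$-th sample. The resulting infinite sequence is $k$-wise independent.

Given the $s$-th sample, its first empty light cell is hit by one of $Y_1,\dots,Y_{n_{s-1}}$ with probability at most $Cn_{s-1}m_{n_s}^{-\beta}\to0$. So at time $n_s$ there is an empty cell with probability bounded away from zero. Apply (8) with $\pi_n=cm_n^{-\beta}$ and $s_n=n\pi_n$, as in Theorem 1(a). ∎

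*4.4 Proof of Theorem 3*

*Upper bounds.* Write either estimator as $\widehat p_j=v_j/\Sigma$, where $\Sigma=\sum v_j\in[1,2]$. Here $v_j=\max(X_j/n,w)$ with $\pi\le w\le1/m$, or $v_j=(X_j+1)/n$. Jensen's inequality gives

$$c(\Sigma-1)^2\le\phi(\Sigma)\le\sum_jp_j\phi(v_j/p_j).$$

Hence, by (3),

$$D_\phi(\widehat{\boldsymbol p},\boldsymbol p)\le C\sum_jp_j\,\phi(v_j/p_j). \tag{9}$$

Consider a cell of probability $x$, and drop its index. For the histogram with floor $w$,

$$\phi(v/x)\le C(T-1)^2+\phi_+(w/x)+\phi_-(w/x)1_{\{T<1/2\}}+C\phi(T)1_{\{T>2\}}. \tag{10}$$

For the Barron estimator, $v/x=T+1/(nx)$. Then (10) holds with $w=1/n$ and with $C(nx)^{-2}$ in place of its second term.

Multiply (10) by $x$, take expectations using Lemma 1, and sum over the cells.

- The first term contributes at most $Cm/n$, and so does the replacement $C(nx)^{-2}$.
- The second contributes at most $m\pi\phi(w/\pi)$, because $x\phi_+(w/x)$ is nonincreasing in $x$.
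- The third contributes at most $CV(w)\sum_jp_j/\min(1,mp_j)\le2CV(w)$.
- In the fourth, $T\le1/\pi$, so the G-assumptions give $\phi(T)\le C(1+\pi^k\phi(1/\pi))T^k$. Since $\sum_jp_j(np_j)^{-r}\le m\pi(n\pi)^{-r}$, the contribution is at most $C(m/n+U)$.

This proves both upper bounds.

*Lower bounds.* Let $R$ be the maximal risk of an arbitrary estimator. We may assume $R\le c_0$ for a small constant $c_0$, since otherwise the truncated bounds are immediate.

*Step 1: $R\ge cm/n$.* This is the usual Assouad argument (Tsybakov, 2009, Section 2.7). Use independent samples. Give the two cells in each of $\lfloor m/2\rfloor$ pairs the probabilities $(1\pm\varepsilon)/m$, in either order, where $\varepsilon=\frac18\sqrt{m/n}$. An unpaired cell has probability $1/m$.

Two sample laws that differ in one pair have information divergence at most $16n\varepsilon^2/m=1/4$, and hence total variation distance at most $1/2$. Averaged over all orders, each pair is therefore misordered with probability at least $1/4$. Each such error costs at least $2\varepsilon/m$ in the $\ell_1$ norm. So $E\|\widehat{\boldsymbol p}-\boldsymbol p\|_1\ge c\varepsilon$ in one of the models. Finally,

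$$D_\phi(\widehat{\boldsymbol p},\boldsymbol p)\ge c\sum_j\big(\sqrt{\widehat p_j}-\sqrt{p_j}\big)^2\ge c\,\|\widehat{\boldsymbol p}-\boldsymbol p\|_1^2 .$$

*Step 2: $R\ge cU$.* Let each $B^i$ be the bitwise product of a free $\frac14$-string and an independent copy of the $8\pi$-string $Z'$. Call the resulting sample law $\mathbb P$. Let $\mathbb P^i$ be the law obtained when the $i$-th copy of $Z'$ is replaced by all ones. All these laws belong to $\mathcal M_k(n,m,\pi)$, and Lemma 2 gives

$$\mathbb P\ge c\,\pi^k(n\pi)^{-r}\,\mathbb P^i\qquad\text{for every }i<m.$$

Under $\mathbb P^i$, cell $i$ has probability at least $\frac14\cdot\frac78>\frac15$. The event $\widehat p_i\le1/8$ therefore costs at least $\frac15\phi(5/8)$. For small $c_0$, this forces $\mathbb P^i(\widehat p_i>1/8)\ge1/2$.

Under $\mathbb P$ we have $\pi\le p_i\le2\pi$. Summing the expected errors of the individual cells gives

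$$R\ge c\,(m-1)\,\pi^k(n\pi)^{-r}\,\pi\,\phi\Big(\frac1{16\pi}\Big)\ge cU.$$

The last inequality uses doubling and $1/(16\pi)\ge2$.

*Step 3: $R\ge cW$.* Define $w>\pi$ by $m\pi\phi(w/\pi)=8R$. Convexity gives $m\pi\phi(1/(m\pi))\ge\phi(16)/16$, so $w\le1/m$ for small $c_0$. It remains to show that $V(w)\le CR$.

Fix $x\in[\pi,1/4]$, and put $L=\lfloor\min(m/2,1/(4x))\rfloor$. Then $L\ge1$ and

$$\tfrac18\min(1,mx)\le Lx\le\tfrac14 .$$

Let $|H'|=L-1$. There are $m-L\ge m/2$ indices $i<m$ outside $H'$. By (6), under $\mathbb P_{H'}$ each of them contributes at least $\pi\phi(w/\pi)=8R/m$ to the error when $\widehat p_i>2w$. The probabilities of these events thus sum to at most $m/8$. Hence the average of $\mathbb P_{H'}(\widehat p_i\le2w)$ over these indices is at least $1/2$.

The map $(H',i)\mapsto(H'\cup\{i\},i)$ is a bijection onto the pairs $(H,i)$ with $|H|=L$ and $i\in H$. By (7), some such $H$ satisfies

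$$\sum_{i\in H}\mathbb P_H(\widehat p_i\le2w)\ge L\delta/2 .$$

Using (6) again, we obtain

$$R\ge\frac{L\delta}2\cdot\frac x2\,\phi_-\Big(\frac{4w}x\Big)\ge c\,\frac{\min(1,mx)}{(nx)^r}\,\phi_-\Big(\frac{4w}x\Big).$$

By (3) and (4), the expression under the supremum in $V(w)$ is therefore at most $C(R+m/n)$ for $x\le1/4$. The same two inequalities extend this bound to $x\in[1/4,1]$, by comparison with $x=1/4$. Step 1 now gives $V(w)\le CR$.

*Step 4: $R^B\ge cV(1/n)$.* Fix $x\in[2\pi,1/4]$, and take $L$ as in Step 3. Let $B^1,\dots,B^L$ be copies of the $x$-string $Z$, and let the remaining strings be free $2\pi$-strings. Each of the first $L$ cells is empty with probability at least $\delta$, and then $\widehat b_i\le1/n$. Therefore

$$R^B\ge L\delta\,\frac x2\,\phi_-\Big(\frac2{nx}\Big).$$

Conclude as in Step 3, treating $x\in[\pi,2\pi]$ by comparison with $2\pi$.

Steps 1–3 give the lower bound for $R^*$. Steps 1, 2 and 4 give that for $R^B$. ∎

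*4.5 Proofs of the corollaries*

Suppose that $\phi(1/t)\asymp t^d$ for $t\ge2$, and let $\pi\le w\le1/m$. The function $\min(1,mx)(nx)^{-r}(x/w)^d$ is a multiple of a power of $x$ on each of $[w,1/m]$ and $[1/m,1]$. Its maximum is therefore attained at $w$, $1/m$ or $1$. Together with (4), this gives

$$\frac mn+V(w)\asymp\frac mn+\Gamma w^{-d},\qquad \Gamma=\frac{m^{(r-d)_+}}{n^r}. \tag{11}$$

*Proof of Corollary 1.* Put $\varepsilon_n=m^{1+\beta}/n$. This may tend to zero more slowly than every negative power of $m$. Hence a quantity of order $\varepsilon_n^rm^e$ tends to zero for all admissible sequences exactly when $e\le0$.

First, $U\asymp\varepsilon_n^r\,m^{1-r+\beta(a-k-1)}$, which gives the first inequality in (2). Next,

$$V(1/n)\asymp\sup_{\pi\le x\le1}\min(1,mx)(nx)^{d-r},$$

which tends to zero exactly when $d<r$.

By (11), $W\to0$ if and only if we can choose $s=w/\pi\in[1,1/(m\pi)]$ with $m\pi\phi(s)\to0$ and $\Gamma\pi^{-d}s^{-d}\to0$. This is equivalent to

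$$\Gamma\pi^{-d}(m\pi)^{d/a}\to0 .$$

Indeed, for $\beta=1$ the variable $s$ is bounded and we may take $s=1$. For $\beta>1$, the first requirement says precisely that $s=o((m\pi)^{-1/a})$.

The last displayed quantity has order $\varepsilon_n^rm^e$ with

$$e=(r-d)_++d\Big(\beta-\frac{\beta-1}a\Big)-(1+\beta)r .$$

If $d\le r$, then $e<0$ and the second inequality in (2) holds. If $d>r$, that inequality is the condition $e\le0$. ∎

*Proof of Corollary 2.* Apply Theorem 3 with $\pi=1/n$. Since $\phi_\alpha(t)\asymp t$ at infinity, we have $U\le Cm/n$ and $m/n+m\pi\phi_\alpha(w/\pi)\asymp mw$. The truncated minimax risk thus has the order of

$$\min\Big(1,\ \min_{1/n\le w\le1/m}\{mw+V(w)\}\Big).$$

The lower bound persists on the larger class $\mathcal M_k(n,m,0)$. So does the upper bound. A cell with $p_j<1/n$ has $v_j>p_j$, and its expected contribution to (9) is at most $C\,Ev_j\le Cw$. The same argument bounds the Barron risk by $C(m/n+V(1/n))$.

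If $\alpha<1$, then $\phi_-$ is bounded, and $V(1/n)\le Cm/n$ by (4). If $\alpha=1$ and $r\ge2$, the same bound follows from $\phi_-(t)\le\ln(1/t)$ for $t\le1$.

If $\alpha=r=1$, then

$$\frac mn+V(w)\asymp\frac mn\ln\frac e{mw},$$

where the lower estimate comes from $x=1/m$. The function $u+(m/n)\ln(e/u)$ increases for $u\ge m/n$. So $w=1/n$ is optimal in order, and the order is $(m/n)\ln(n/m)$.

If $\alpha>1$, use (11) with $d=\alpha-1$. Balancing $mw$ against $\Gamma w^{-d}$ gives, after truncation at 1, the order

$$\frac mn+\Big(\frac{m^{\max(r,\alpha-1)}}{n^r}\Big)^{1/\alpha}.$$

For $\alpha\le r$ it is attained at $w=1/n$. ∎

*Proof of Corollary 3.* (a) We have

$$I(f,\widetilde g_n)=I(f,g_n)+I(\boldsymbol p,\widehat{\boldsymbol b}).$$

The first term is deterministic. It tends to zero because, for independent observations, the expectation of the left side does (Barron, *et al.*, 1992). The expectation of the second term tends to zero by Corollary 2.

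(b) For cells with $p_j>0$, put $e_j=\int_{A_j}(f-g_n)^2/g_n$. Direct calculation gives

$$\chi^2(f,\widetilde g_n)=\sum_je_j\,\frac{p_j}{\widehat b_j}+\chi^2(\boldsymbol p,\widehat{\boldsymbol b}).$$

Here $p_j/\widehat b_j\le2np_j/(X_j+1)$. This is at most 2 if $np_j<1$. Otherwise its expectation is at most $4+2np_j\Pr(T_j<1/2)\le C$, by Lemma 1. Now use $\sum e_j=\chi^2(f,g_n)$ and Corollary 2 with $\alpha=r=2$.

(c) Use Section 4.2 with $k=3$ and $x_i=1/(m-i+1)$, so that $P=Q$. For $i\le m/4$, take $B^i$ to be the $x_i$-string $Z$, and let the other strings be free. Each of these $\lfloor m/4\rfloor$ cells is empty with probability at least $cm/n$. An empty cell contributes at least $n/(4m^2)$ to the $\chi^2$-divergence. Summing over these cells proves the claim. ∎

REFERENCES

Barron, A.R. (1988). *The convergence in information of probability density estimators*, IEEE Int. Symp. Inform. Theory, Kobe, Japan.

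Barron, A.R., Györfi, L. and van der Meulen, E.C. (1992). Distribution estimation consistent in total variation and in two types of information divergence, *IEEE Transactions on Information Theory*, vol. **38**, no. 5, pp. 1437-1454.

Benjamini, I., Gurel-Gurevich, O. and Peled, R. (2012). On $k$-wise independent distributions and Boolean functions, arXiv:1201.3261.

Berlinet, A., Vajda, I. and van der Meulen, E.C. (1998). About the asymptotic accuracy of Barron density estimates, *IEEE Transactions on Information Theory*, vol. **44**, no. 3, pp. 999-1009.

Györfi, L., Liese, F., Vajda, I. and van der Meulen, E.C. (1998). Distribution estimates consistent in $\chi^2$-divergence, *Statistics*, vol. **32**, pp. 31-57.

Hobza, T. (n.d.). *Consistency of $\phi$-divergence errors of Barron density estimates*, Institute of Information Theory and Automation and Czech Technical University, Prague.

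Kamath, S., Orlitsky, A., Pichapati, D. and Suresh, A.T. (2015). On learning distributions from their samples, *Proceedings of the 28th Conference on Learning Theory*, pp. 1066-1100.

Knudsen, M.B.T. and Stöckel, M. (2015). Quicksort, largest bucket, and min-wise hashing with limited independence, *Proceedings of the 23rd European Symposium on Algorithms*.

Mourtada, J. (2025). Estimation of discrete distributions in relative entropy, and the deviations of the missing mass, arXiv preprint.

Peled, R., Yadin, A. and Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1, *Random Structures and Algorithms*, vol. **38**, no. 4, pp. 502-525.

Schmidt, J.P., Siegel, A. and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence, *SIAM Journal on Discrete Mathematics*, vol. **8**, no. 2, pp. 223-250.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.
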